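# Optimal Convergence Times for Learning Based Budget Pacing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly an advertiser can learn the bid that spreads a budget evenly over a campaign when the cost of a bid is hidden. Hajiaghayi and Springer gave a convergence time of order $\log(1/\epsilon)$ for costs $Cb^k$ with $0<k<2$. We allow any sum of positive monomials with real exponents in $(0,K]$, for any known $K$. Our algorithm never spends more than its per-period target, and it reaches accuracy $\epsilon$ in $\log_2\log_2(1/\epsilon)+O(1+\sqrt D)$ periods. Here $D$ is $K$ times the logarithm of the ratio of the correct bid to the initial one. We prove a matching lower bound for every deterministic algorithm that stays within its targets.

We also show that an arbitrarily small per-period allowance, with no increase in the total budget, breaks the order-two barrier of root finding. In the high-accuracy limit the optimal time becomes $(1+o(1))\ln\ln(1/\epsilon)/\ln\ln\ln(1/\epsilon)$.

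## 1 Introduction

An advertiser in a real-time bidding market usually hands a budget to a demand-side platform, which chooses an average bid for each period of the campaign. The platform learns what a bid costs only by paying for it. It has two goals:

- **Settle quickly:** find the bid that spends the remaining budget evenly.
- **Stay in the campaign:** avoid any experiment that consumes the money meant for later periods.

These goals conflict, because a steep term in the cost can be almost invisible at low bids and ruinous at higher ones. We find the best convergence time that is compatible with both.

### 1.1 Main Ideas

The algorithm of Hajiaghayi and Springer [9] rescales the last bid by the ratio of desired to actual spending. We instead fit all past observations with a curve that provably lies above the hidden cost at higher bids, and bid where this curve meets the target. Informally, our results are as follows.

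- The algorithm converges doubly exponentially for polynomial costs of every degree, including the range $k\ge2$ in which the algorithm of [9] is unstable. On monomials it is exact after three observations.
- Far from the correct bid, its steps in the log-bid grow linearly with the number of recent observations. It therefore crosses a distance $D$ in $O(\sqrt D)$ periods without overshooting.
- Both terms of the convergence time are necessary, and they add.
- If slight overspending within a period is allowed, the bidder can move the target toward a cost it already knows. This is asymptotically faster still, and we find the optimal rate with its leading constant.

Section 2 gives the model and earlier work. Section 3 presents and analyzes the algorithm. Section 4 treats high initial bids and permitted overspending. Omitted proofs are in Appendix A.

## 2 Background and Related Work

We first fix the model, which is that of the main theorem of [9] with a larger family of costs.

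### 2.1 Problem Statement

There are $N=T+1\ge2$ periods $t=0,\dots,T$ and a budget $B$. In period $t$ the advertiser bids $b_t>0$ and observes the cost $c_t=f(b_t)$. The hidden function belongs to the class $\mathcal P_K$ of nonempty finite sums
$$f(b)=\sum_i C_ib^{k_i},\qquad C_i>0,\quad 0<k_i\le K.$$
The advertiser knows $K$, but not the coefficients, the exponents or the number of terms. The choice $K=2$ covers the main theorem of [9].

With $n_t=N-t$ periods left, the *target* is $r_t=(B-\sum_{j<t}c_j)/n_t$. The *stable bid* is $b_t^*=f^{-1}(r_t)$, as in [9, Eq. (3.3.1)]. The target moves according to
$$r_{t+1}-r_t=(r_t-c_t)/n_{t+1}.\tag{1}$$

We work with $x=K\ln b$ and $F(x)=f(e^{x/K})=\sum_iC_ie^{\theta_ix}$, where $\theta_i=k_i/K\in(0,1]$. We call such functions $F$ *admissible*. They are convex and satisfy $0<F'\le F$. Put
$$x_t=K\ln b_t,\qquad s_t=K\ln b_t^*,\qquad d_t=s_t-x_t,\qquad D=d_0.$$
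The error $d_t$ controls both the bid and the spend. If $d_t\geq0$, then
$$0\le b_t^*-b_t\le b_t^*d_t/K,\qquad 0\le r_t-c_t\le r_td_t.\tag{2}$$
The *convergence time* is the first period from which $|d_t|\le\epsilon$ holds to the end of the campaign. Throughout, $0<\epsilon\le1/2$.

Except in Section 4.1 we assume $f(b_0)\le r_0$, that is, $D\ge0$. A *rule* chooses each bid after $b_0$ deterministically from the history. It is *feasible* if $\sum_tc_t\le B$ for every such $f\in\mathcal P_K$. It is *safe* if $c_t\le r_t$ for every such $f$ and every $t$. Safe rules are feasible.

### 2.2 Related Work

The closest work is [9], which follows the feedback schemes of Lee et al. [11] and Xu et al. [14]. It studies the *ratio rule* $b_{t+1}=b_tr_{t+1}/c_t$. Its main result, Theorem 3.4, bounds the error by a multiple of $|1-k|^t$ when $f=Cb^k$ and $0<k<2$. We know of no later improvement in this model. Chen et al. [5] fit a bid-to-spend curve to past data, as we do, but by isotonic regression and linear interpolation.

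Another line of work studies pacing through regret, welfare and equilibrium [2, 8]. Recent examples are the analysis of an additive bid update by Fikioris et al. [7] and the contraction results of Afiouni and Kroer [1]. These models include randomness or competing bidders, which ours does not. They do not address the optimal time to learn a fixed cost curve.

Our tools come from root finding. Interpolating many past values gives local convergence of order approaching two [12, 13]. Brent, Winograd and Wolfe [4] proved that no locally convergent scheme using only function values has higher order. The exponent two is therefore classical. So is the device of perturbing a function by a polynomial that vanishes at past queries; see Colbrook [6] for a recent adversary argument. One-sided bounds from interpolation are standard in the theory of Chebyshev systems [10]. Our contributions are the global $\sqrt D$ law, its additive combination with the local rate under a moving target, and the faster optimal rate of Section 4.2.

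## 3 Optimal Bidding

We describe the algorithm, show that it is safe, and then bound its convergence time from both sides.

### 3.1 Pacing Algorithm

The algorithm models the cost by the steepest allowed monomial $ab^K$ plus a polynomial in $\ln b$.

> **Algorithm 1: Envelope Pacing** (run after period $t$)
>
> 1. If $c_t=r_t$, return $b_{t+1}=b_t$.
> 2. If $t=2$ and the three points $(\ln b_j,\ln c_j)$ lie on a line of slope $k$, return $b_3=b_2(r_3/c_2)^{1/k}$.
> 3. Fit $U_t(x)=ae^x+p(x)$, with $p$ a polynomial of degree less than $t$, to the points $(x_j,c_j)$, $0\le j\le t$.
> 4. Return the bid with $x_{t+1}>x_t$ and $U_t(x_{t+1})=r_{t+1}$.

For $t=0$ we take $p=0$, so $b_1=b_0(r_1/c_0)^{1/K}$. When $K=1$ this is one step of the ratio rule. Table 1 summarizes the results.

| Rule | Costs | Convergence time |
|---|---|---|
| Ratio rule [9] | $Cb^k$, $0<k<2$, $k\ne1$ | order $\log(1/\epsilon)$ |
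| Algorithm 1 | $Cb^k$, $0<k\le K$ | at most $3$ |
| Algorithm 1 | $\mathcal P_K$ | at most $\log_2\log_2(1/\epsilon)+16\sqrt D+26$ |
| Any safe rule | $\mathcal P_K$, $D\ge1$ | at least $\log_2\log_2(1/\epsilon)+\sqrt D/48-10$ |
| Best feasible rule | $\mathcal P_K$, bounded $D$ | $(1+o(1))\ln\ln(1/\epsilon)/\ln\ln\ln(1/\epsilon)$ |

*Table 1: Worst-case convergence times. The conditions on $T$ appear in the theorems.*

### 3.2 Monomial Cost Function

We begin with monomials. The first result shows that a better analysis alone cannot improve the rate of [9].

**Theorem 3.1.** *For $f=Cb^k$, the ratio rule satisfies $|d_t|\ge|1-k|^t|d_0|$ as long as budget remains.*

*Proof.* The update gives $\ln(c_{t+1}/r_{t+1})=(1-k)\ln(c_t/r_{t+1})$. By (1), $r_t$ lies between $c_t$ and $r_{t+1}$, so $|\ln(c_t/r_{t+1})|\ge|\ln(c_t/r_t)|$. Finally, $|\ln(c_t/r_t)|=k|d_t|/K$. ∎

Letting $b_0\to0$ with $k<1$ also shows that the bound printed in [9], which does not involve $b_0$, needs a restriction on the initial bid.

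**Theorem 3.2.** *Line 2 of Algorithm 1 returns a bid only when $f$ is a monomial. For every monomial in $\mathcal P_K$, $b_t=b_t^*$ for all $t\ge3$.*

*Proof.* The second derivative of $\ln F$ is the variance of the $\theta_i$ under weights proportional to $C_ie^{\theta_ix}$. So $\ln F$ is linear for a monomial and strictly convex otherwise. Unless line 1 has applied, the first three bids are distinct. Line 2 then detects exactly the monomials and returns $b_3^*$. Once $c_t=r_t$, equation (1) and line 1 preserve this equality. ∎

### 3.3 General Cost Function

**Theorem 3.3.** *Algorithm 1 is well defined and safe, and its bids are nondecreasing.*

We write $G[y_0,\dots,y_n]$ for a divided difference, with repeated nodes allowed. We use three standard facts [3]. The first is Newton's formula,
$$G(x)=\sum_{i=0}^nG[y_0,\dots,y_i]\prod_{j<i}(x-y_j)+G[y_0,\dots,y_n,x]\prod_{j\le n}(x-y_j),$$
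in which the sum is the interpolating polynomial. The second is $\partial_{y_0}G[y_0,y_1,\dots]=G[y_0,y_0,y_1,\dots]$. The third is the Hermite–Genocchi formula: $n!\,G[y_0,\dots,y_n]$ is the average of $G^{(n)}(\sum_j\lambda_jy_j)$ over probability vectors $\lambda$.

**Lemma 3.4.** *Let $G$ be admissible or zero.*

(a) *Its divided differences are nonnegative. Raising one node by $h\ge0$ multiplies a divided difference by a factor in $[1,e^h]$.*

(b) *Deleting a node does not decrease a divided difference, provided a largest node remains.*

*Proof.* Part (a) follows from Hermite–Genocchi, since $0\le G^{(n+1)}\le G^{(n)}$. For (b), let $y_0$ be a largest node, and raise the node to be deleted to $y_0$. The result is $\partial_{y_0}G[y_0,\dots]$, which is at most $G[y_0,\dots]$ by (a). ∎

**Lemma 3.5.** *Let $y_0<\dots<y_n$. There is a unique $U(x)=ae^x+p(x)$ with $\deg p<n$ that agrees with $F$ at these nodes. For $x\ge y_n$ it satisfies $U'(x)\ge F'(x)$, $U(x)\le F(y_n)e^{x-y_n}$, and*
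$$0\le U(x)-F(x)\le e^{x-y_n}F[y_0,\dots,y_n]\prod_{j\le n}(x-y_j).\tag{3}$$

*Proof.* Let $E(x)=e^x$. The interpolating polynomial of $F-aE$ has degree less than $n$ exactly when $aE[y_0,\dots,y_n]=F[y_0,\dots,y_n]$. This determines $a>0$ and $p$.

The function $G=F-F'$ is admissible or zero, and $q=U-U'=p-p'$ has degree less than $n$. We have
$$\big(e^{-x}(U-F)\big)'=e^{-x}(G-q).$$
By Rolle's theorem, $q$ interpolates $G$ at $n$ points below $y_n$. On $[y_n,\infty)$, all terms of Newton's formula for $G$ at these points are nonnegative, so $0\le q\le G$ there. Hence $e^{-x}(U-F)$ is nondecreasing and $e^{-x}U$ is nonincreasing on this interval. This gives $F\le U\le F(y_n)e^{x-y_n}$, and then $U'=U-q\ge F-G=F'$.

Finally, $U$ and $F$ have the same interpolating polynomial $P$, and $F(x)\ge P(x)$. Thus
$$U(x)-F(x)\le U(x)-P(x)=aE[y_0,\dots,y_n,x]\prod_{j\le n}(x-y_j).$$
Lemma 3.4 gives $E[y_0,\dots,y_n,x]\le e^{x-y_n}E[y_0,\dots,y_n]$, which proves (3). ∎

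*Proof of Theorem 3.3.* Suppose $c_t\le r_t$. If line 1 or line 2 applies, all later bids equal the stable bid $b_{t+1}^*\ge b_t$. Otherwise the bids so far are strictly increasing, and $c_t<r_t<r_{t+1}$. By Lemma 3.5, $U_t$ increases strictly from $c_t$ to infinity on $[x_t,\infty)$. So $x_{t+1}>x_t$ exists and is unique, and $c_{t+1}\le U_t(x_{t+1})=r_{t+1}$. ∎

### 3.4 Convergence Time Bound

We now state the main result. The algorithm needs to know neither $D$ nor the quantity $\kappa$ below.

**Theorem 3.6.** *Let $f\in\mathcal P_K$, let $\kappa=K/\min_ik_i$, and set*
$$t_0=\min\Big\{\lceil16\sqrt D\rceil+24,\ \lceil\kappa\ln(1+128D)\rceil\Big\}.$$
*If $T\ge2t_0+1$, then Algorithm 1 satisfies*
$$0\le K\ln\frac{b_t^*}{b_t}\le\frac14\,2^{-2^{\,t-t_0}}\qquad(t_0\le t\le T).$$
*In particular, $d_t\le\epsilon$ in every period $t\ge t_0+\lceil\log_2\log_2(1/\epsilon)\rceil$. The unspent budget is at most $B\,2^{-2^{T-t_0}}$.*

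The proof rests on an inequality that is useful both far from the stable bid and near it. Write $h_t=x_{t+1}-x_t$ for the step and $w_t=n_td_t/N$ for the weighted error.

**Lemma 3.7.** *For $t<T$, Algorithm 1 satisfies*
$$h_t\le s_{t+1}-x_t\le\frac{n_t}{n_{t+1}}d_t\le2d_t,\qquad w_{t+1}\le w_t-\frac{n_{t+1}}Nh_t.\tag{4}$$
*If moreover $t\ge1$ and $d_{t+1}>0$, then*
$$d_{t+1}\le e^{h_t}h_t\,(x_{t+1}-x_{t-1})\prod_{j=0}^{t-2}\min\Big\{x_{t+1}-x_j,\ 1-\frac{w_{t+1}}{w_j}\Big\}.\tag{5}$$

*Proof.* Convexity and (1) give
$$F'(s_t)(s_{t+1}-s_t)\le r_{t+1}-r_t\le F'(s_t)\,d_t/n_{t+1}.$$
For $j\le t$ we have $d_t\le s_t-x_j$, so $n_{t+1}(s_{t+1}-x_j)\le n_t(s_t-x_j)$. Iterating,
$$n_{t+1}(s_{t+1}-x_j)\le n_jd_j.\tag{6}$$
The case $j=t$, together with safety, gives (4).

If $d_{t+1}>0$, all updates so far came from line 4. Write $x=x_{t+1}$ and $s=s_{t+1}$. Since $U_t(x)=F(s)$, inequality (3) reads
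$$d_{t+1}F[x,s]\le e^{h_t}F[x_0,\dots,x_t]\prod_{j\le t}(x-x_j).\tag{7}$$

Let $S=\{x_j:j\le t-2,\ s-x_j>1\}$. By Lemma 3.4(b), $F[x_0,\dots,x_t]\le F[x_t,S,x_{t-1}]$. Expand $F(s)$ by Newton's formula with the nodes in the order $x_t,S,x_{t-1}$. All terms are nonnegative, so
$$F(s)-F(x_t)\ge F[x_t,S,x_{t-1}]\,(s-x_t)\prod_{y\in S}(s-y).$$
It follows that
$$F[x_0,\dots,x_t]\prod_{y\in S}(s-y)\le F[x_t,s]\le F[x,s].$$
Substituting in (7) and cancelling $F[x,s]$ leaves the factor $(x-x_j)/\max\{1,s-x_j\}$ for each $j\le t-2$. By (6),
$$\frac{x-x_j}{s-x_j}=1-\frac{d_{t+1}}{s-x_j}\le1-\frac{w_{t+1}}{w_j},$$
which proves (5). ∎

*Proof of Theorem 3.6.* By (4), $w_t$ is nonincreasing, and $w_0=D$. Each factor of the product in (5) is at most one and may be dropped.

*Halving the distance.* Let $W>0$, $w_u\le W$ and $L=\lceil\sqrt{12W}\rceil+2$, with $u+L\le N/2$. We claim that $w_{u+L}\le W/2$.

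Suppose not. Then (4) gives $x_{u+L}-x_u\le2(w_u-w_{u+L})<W$. For $0\le i\le L-2$, put $t=u+1+i$ and $H_i=x_{t+1}-x_{t-1}<W$. The $i$ factors of (5) with $u\le j\le t-2$ are at most $1/2$. Using $H_i\le e^{H_i-1}$,
$$W/2<d_{t+1}\le e^{H_i}H_i^2\,2^{-i}\le We^{2H_i-1}2^{-i}.$$
Hence $e^{2H_i}>2^i$, and so $H_i>i/3$. Summing over $i$,
$$\frac{(L-1)(L-2)}6<\sum_iH_i\le2(x_{u+L}-x_u)<2W.$$
This contradicts $(L-2)^2\ge12W$ and proves the claim.

*Reaching a small distance.* We show that $w_{t_0}\le1/128$, and may assume $D>1/128$. If $t_0$ is the first term of the minimum, apply the claim with $W=D,D/2,\dots$ while $W>1/128$. There are at most $8+\log_2D\le8+\frac43\sqrt D$ stages. Their total length is at most
$$\frac{\sqrt{12D}}{1-2^{-1/2}}+24+4\sqrt D\le16\sqrt D+24\le t_0\le N/2.$$

For the second term, suppose $d_{t+1}>0$. Lemma 3.5 and $F'\ge F/\kappa$ give $h_t\ge\ln(r_{t+1}/c_t)\ge(s_{t+1}-x_t)/\kappa$. By (4), $w_{t+1}\le(1-1/\kappa)w_t$, which also holds when $d_{t+1}=0$. So $\lceil\kappa\ln(1+128D)\rceil$ periods suffice.

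In both cases $t_0+1\le N/2$, and therefore $d_{t_0},d_{t_0+1}\le1/64$.

*Squaring the error.* We prove $d_{t_0+i}\le\frac142^{-2^i}$ by induction. It holds for $i=0,1$. Assume it holds up to some $i\ge1$, and let $t=t_0+i<T$. Summing the bounds $h_j\le2d_j$ gives
$$x_{t+1}-x_{t_0+l}\le2^{-2^l}\quad(2\le l\le i),\qquad x_{t+1}-x_{t_0+1}\le\tfrac3{32},\qquad x_{t+1}-x_{t_0}\le\tfrac18.$$
Also $h_t\le1/32$. Dropping the factors with $j<t_0$ from (5),
$$d_{t+1}\le e^{1/32}\cdot\frac3{256}\prod_{l=2}^i2^{-2^l}=\frac{3e^{1/32}}{16}\,2^{-2^{i+1}}\le\frac14\,2^{-2^{i+1}}.$$
Lastly, the unspent budget is $r_T-c_T\le Bd_T$ by (2). ∎

### 3.5 Limits on the Convergence Time

The next theorem, proved in Appendix A.1, shows that one cost function is hard for all rules at once.

**Theorem 3.8.** *For all $B,T,K,b_0$ and $D\ge1$, there is an $f\in\mathcal P_K$ with $d_0=D$ on which the following hold.*

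(a) *Every safe rule has $d_t>\epsilon$ in all periods $t<\log_2\log_2(1/\epsilon)+\sqrt D/48-10$.*

(b) *Every feasible rule has $d_t>D/2$ in all periods $t<\min\{\sqrt D/19,\ D/(8\ln(4DN))\}$.*

Thus, for $D\ge1$ and a campaign long enough for Theorem 3.6 to reach accuracy $\epsilon$, the optimal worst-case convergence time of safe rules is
$$\log_2\log_2(1/\epsilon)+\Theta(\sqrt D)\pm O(1).$$
Part (b) shows that when $\ln N=O(\sqrt D)$, order $\sqrt D$ periods are needed even by rules that only respect the total budget.

## 4 Variants for Implementation

We now relax two conditions: that the campaign starts with a low bid, and that no period exceeds its target.

### 4.1 High Initial Bids

Suppose $r_0<c_0<B$. If a positive lower bound $\underline k$ on the exponents is known, bid $b_1=b_0(r_1/c_0)^{1/\underline k}$. Then $c_1\le r_1<c_0$, so $0\le d_1\le(K/\underline k)\ln(c_0/r_1)$. Algorithm 1 and its guarantees now apply to the remaining campaign.

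Without such a bound, bid $x_t=x_0-(2^t-1)$ until $c_t\le r_t$. Define $D'$ by $F(x_0-D')=r_0/2$, let $j=\lceil\log_2(1+D')\rceil$, and assume $jc_0\le B/2$. If the descent reaches period $j$, then $c_j\le r_0/2\le r_j$, so it stops at some $i\le j$. By (1), $r_i<r_{i-1}<c_{i-1}$. Hence $0\le d_i<2^{i-1}\le1+D'$, and Algorithm 1 can again take over.

### 4.2 Permitted Overspending

Pacing differs from root finding because the bidder's own spending moves the target. Suppose a period may exceed its target by a factor $1+\eta$, where $0<\eta\le1/8$. The bidder can then study the cost closely near one bid, and spend off the surplus that keeps this bid from being the stable one.

> **Algorithm 2: Anchored Pacing** (integer $m\ge2$, $\beta=\min\{\epsilon,\eta/2\}/m^2$)
>
> 1. Run Algorithm 1 until the first $\tau\ge1$ with $N(r_\tau-c_\tau)\le\frac\eta2\cdot\frac{c_\tau-c_{\tau-1}}{x_\tau-x_{\tau-1}}$. If $c_t=r_t$ occurs in this phase, keep that bid to the end instead.
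> 2. Set $y=x_\tau$ and $c=c_\tau$. In the next $m-1$ periods use $x=y-\beta,\dots,y-(m-1)\beta$. Let $U$ be the fit of Lemma 3.5 at these nodes and $y$.
> 3. In each period $t\ge\tau+m$, use the $x_t\ge y$ with $U(x_t)=c+n_t(r_t-c)$.

**Theorem 4.1.** *Algorithm 2 is feasible, and $c_t\le(1+\eta)r_t$ in every period. Under the hypotheses of Theorem 3.6, $|d_t|\le\epsilon$ in every period*
$$t\ge t_0+\lceil\log_2\log_2(N/\eta)\rceil+m+\lceil\log_m\log_2(1/\epsilon)\rceil.$$

**Theorem 4.2.** *For every feasible rule and every $1\le t\le T$, there is an $f\in\mathcal P_K$ with $0<D<3$ on which $|d_t|\ge N^{-18(t+1)!}$.*

Both theorems are proved in Appendix A. Together they give the optimal rate.

**Corollary 4.3.** *Fix $\overline D\ge3$ and put $\Lambda=\ln\ln(1/\epsilon)$. Let $\epsilon\to0$, with $T\ge\Lambda$ and $\ln\ln T=o(\Lambda/\ln\Lambda)$. The optimal worst-case convergence time of feasible rules, over costs with $0\le D\le\overline D$, is $(1+o(1))\Lambda/\ln\Lambda$. Algorithm 2 attains it for every fixed $\eta$.*

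*Proof.* For the upper bound, take $m=\lceil\Lambda/\ln^2\Lambda\rceil$ in Theorem 4.1. Conversely, if a rule always converges by period $t\geq1$, Theorem 4.2 gives $(t+1)!\ge\ln(1/\epsilon)/(18\ln N)$. Hence $(t+1)\ln(t+1)\ge(1-o(1))\Lambda$. ∎

## 5 Conclusion

For polynomial costs of any degree, safe pacing takes $\log_2\log_2(1/\epsilon)+\Theta(\sqrt D)$ periods in the worst case, up to an additive constant. A small per-period allowance gives an asymptotically faster rate, which we determined up to a factor $1+o(1)$.

Like the main theorem of [9], these results assume a fixed cost function that is observed exactly. We also assume exact arithmetic, positive coefficients and a known degree bound. High-order interpolation amplifies noise, so we make no claim about noisy markets. The sharp constant in front of $\sqrt D$ and the power of randomized rules remain open.

## References

[1] S. Afiouni and C. Kroer. Convergence of Pacing Dynamics in Second-Price Auction Markets. arXiv:2611.39388.

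[2] S. Balseiro and Y. Gur. Learning in Repeated Auctions with Budgets: Regret Minimization and Equilibrium. *EC*, 2017.

[3] C. de Boor. Divided Differences. *Surveys in Approximation Theory* 1, 2005.

[4] R. Brent, S. Winograd and P. Wolfe. Optimal Iterative Processes for Root-Finding. *Numerische Mathematik* 20, 1973.

[5] Y. Chen, B. Zhu, B. Xia and Y. Wang. A Lightweight MPC Bidding Framework for Brand Auction Ads. arXiv:2603.07721.

[6] M. J. Colbrook. Adversarial Wronskians: A Proof of the Kung–Traub Conjecture. arXiv:2610.40660.

[7] G. Fikioris, R. Kleinberg, Y. Kolumbus, Y. Mansour and É. Tardos. Robust Temporal Guarantees in Budgeted Sequential Auctions. arXiv:2602.17916.

[8] J. Gaitonde, Y. Li, B. Light, B. Lucier and A. Slivkins. Budget Pacing in Repeated Auctions: Regret and Efficiency without Convergence. arXiv:2205.08674.

[9] M. Hajiaghayi and M. Springer. Analysis of a Learning Based Algorithm for Budget Pacing. arXiv:2205.13330. Extended abstract in *AAMAS*, 2023.

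[10] S. Karlin and W. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[11] K.-C. Lee, A. Jalali and A. Dasdan. Real Time Bid Optimization with Smooth Budget Delivery in Online Advertising. arXiv:1305.3011.

[12] A. Sidi. Generalization of the Secant Method for Nonlinear Equations. *Applied Mathematics E-Notes* 8, 2008. Extended version: arXiv:2012.04248.

[13] J. F. Traub. *Iterative Methods for the Solution of Equations*. Prentice-Hall, 1964.

[14] J. Xu, K.-C. Lee, W. Li, H. Qi and Q. Lu. Smart Pacing for Effective Online Ad Campaign Optimization. *KDD*, 2015.

## A Omitted Proofs

Admissibility is preserved by scaling money and translating $x$. In the lower bounds we may therefore take $B=N$, so that $r_0=1$, and choose $x_0$ freely. We write
$$\Phi_\ell(x)=\frac1\ell\sum_{i=1}^\ell e^{ix/\ell}.$$

### A.1 Proof of Theorem 3.8

Let $x_0=-D$, $M=\lceil D\rceil\le2D$, and
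$$F=\Big(\frac12+2^{-N}\Big)\Phi_M+\sum_{\ell=2}^N2^{-\ell}\Phi_\ell.$$
Then $F(0)=1$, so $s_0=0$ and $d_0=D$.

Run the rule on $F$. If $t\geq1$ and an admissible $G$ agrees with $F$ at $x_0,\dots,x_{t-1}$, the rule also chooses $x_t$ when run on $G$. Hence $G(x_t)\le N$ for a feasible rule. For a safe rule,
$$G(x_t)\le r_t\le N/(N-t)\le t+1.\tag{8}$$

**Crossing half the distance.** Let $\nu$ be the first period with $x_\nu\ge-D/2$, or $\infty$ if there is none. Before period $\nu$ all costs are below $1$. So for $t<\nu$ we have $r_t\ge1$, $s_t\ge0$ and $d_t>D/2$.

Put $A=2D$ for a safe rule and $A=N$ for a feasible one. We claim that
$$\nu\ge\min\Big\{\frac{\sqrt D}{19},\ \frac D{8\ln(4DA)}\Big\}.\tag{9}$$
We may assume $\nu<M$. Then $G(x_t)\le A$ for all $1\le t\le\nu$ and all $G$ as above.

For $1\le t\le\nu$, let $y_t=\min\{x_t,-D/2\}$ and let $I_t$ be the possibly empty interval $(\max_{j<t}x_j,\ y_t)$. Up to endpoints, these intervals partition $(-D,-D/2)$. Fix $\xi\in I_t$ and put
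$$z_j=e^{x_j/M},\qquad\zeta=e^{\xi/M},\qquad Z=e^{y_t/M},\qquad\Pi(z)=\prod_{j<t}(z-z_j).$$
Thus $0<z_j<\zeta<Z<1$ for $j<t$.

Let $\rho$ be the polynomial of degree less than $t$ that interpolates $\psi(z)=z^{M-1}$ at $z_0,\dots,z_{t-1}$, counted with multiplicity. The divided difference $\psi[z_0,\dots,z_i]$ is the sum of all monomials of degree $M-1-i$ in its nodes. Comparing with a product of geometric series gives, for $i<t$,
$$0\le\psi[z_0,\dots,z_i]\le\zeta^{M-1-i}\prod_{j\le i}(1-z_j/\zeta)^{-1}\le\frac{\zeta^M}{\Pi(\zeta)}.$$
The absolute coefficients of $\prod_{j<i}(z-z_j)$ sum to at most $2^i$. By Newton's formula, every coefficient of $\rho$ has absolute value at most $\Gamma=2^t\zeta^M/\Pi(\zeta)$.

The polynomial $H(z)=z^M-z\rho(z)$ vanishes at $z_0,\dots,z_{t-1}$, and
$$H(Z)=Z\,\psi[z_0,\dots,z_{t-1},Z]\,\Pi(Z)\ge Z^{M-t}\Pi(Z)\ge Z^M\Pi(\zeta).$$
Each $e^{ix/M}$ with $1\le i\le M$ has coefficient greater than $1/(2M)$ in $F$. So $G(x)=F(x)+H(e^{x/M})/(2M\Gamma)$ is admissible, and it agrees with $F$ at the earlier bids. Therefore $G(y_t)\le G(x_t)\le A$, which gives $H(Z)\le2MA\Gamma$.

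Combining the two bounds on $H(Z)$ yields $e^{y_t-\xi}\le4DA\,2^t\,\Pi(\zeta)^{-2}$. Thus
$$y_t-\xi\le\ln(4DA)+\nu\ln2+2\sum_{j<\nu}\ln\frac1{|e^{\xi/M}-z_j|},$$
where the added terms with $t\le j<\nu$ are nonnegative.

The right side does not depend on $t$. Integrate over $\xi\in I_t$ and sum over $t$. On this range $1/e<\zeta<1$, so $d\xi\le2eD\,d\zeta$. Also $\int_0^1\ln(1/|\zeta-z_j|)\,d\zeta\le2$. We obtain
$$\sum_t|I_t|^2\le D\big(\ln(4DA)+(\ln2+16e)\nu\big)\le D\big(\ln(4DA)+45\nu\big).$$
By Cauchy–Schwarz, the left side is at least $D^2/(4\nu)$. So $D\le360\nu^2$ or $D\le8\nu\ln(4DA)$. This proves (9), and with it part (b). For a safe rule, $\ln(8D^2)\le3\sqrt D$ gives
$$\nu\ge\nu_0:=\lceil\sqrt D/24\rceil.$$

**Gaining accuracy.** Now let the rule be safe, so that $s_t$ is nondecreasing by (1). Put $\delta_t=\min\{1/2,d_0,\dots,d_t\}$. We show by induction that
$$\delta_t\ge e^{-3(t+1)^2}\prod_{j<t}\delta_j>0\qquad(1\le t\le T).\tag{10}$$
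This is clear if $d_t\ge\delta_{t-1}/2$. Otherwise $\delta_t=d_t$, $x_t\ge-1/4$, and $x_t-x_j\ge d_j-d_t\ge\delta_j/2$ for all $j<t$.

Let $\ell=t+1$, and now write $z=e^{x/\ell}$ and $z_j=e^{x_j/\ell}$. Then $z_t\ge1/2$ and
$$\frac{z_t-z_j}{1+z_j}\ge\frac{z_t}{1+z_t}\big(1-e^{-\delta_j/(2\ell)}\big)\ge\frac{\delta_j}{12\ell}.$$
The function
$$G=F+\frac{2^{-\ell}}\ell\,z\prod_{j<t}\frac{z-z_j}{1+z_j}$$
is admissible, because the term $2^{-\ell}\Phi_\ell$ of $F$ absorbs its negative coefficients. By (2) and (8),
$$\ell d_t\ge r_t-c_t\ge G(x_t)-F(x_t)\ge\frac{2^{-\ell}}{2\ell}\prod_{j<t}\frac{\delta_j}{12\ell}.$$
Hence $d_t\ge(24\ell)^{-(\ell+1)}\prod_{j<t}\delta_j$. For $\ell\ge2$ we have $\ln(24\ell)\le2\ell$ and $\ell+1\le3\ell/2$, so (10) follows.

Let $S_t=\sum_{j\le t}\ln(1/\delta_j)$. By (10), $S_t\le2S_{t-1}+3(t+1)^2$. Suppose $d_t\le\epsilon$. The first part gives $t\ge\nu_0$ and $S_{\nu_0-1}=\nu_0\ln2$. Therefore
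$$\ln\frac1\epsilon\le S_t\le2^{t-\nu_0+1}\Big(\nu_0+3\sum_{i\ge1}2^{-i}(\nu_0+i)^2\Big)\le68\,\nu_0^2\,2^{t-\nu_0}.$$
Since $68/\ln2<2^7$ and $\nu_0^2\le2^{3+\nu_0/2}$, we get $t\ge\log_2\log_2(1/\epsilon)+\nu_0/2-10$. This proves (a). ∎

### A.2 Proof of Theorem 4.1

Line 1 is safe by Theorem 3.3. If it reaches $c_t=r_t$, the error is zero from then on.

Under the hypotheses of Theorem 3.6, line 1 lasts no later than period $t=t_0+\lceil\log_2\log_2(N/\eta)\rceil$. Indeed, in that period $d_t\le\eta/(4N)$ and $s_t-x_{t-1}\le2d_{t-1}\le1/4$. Hence
$$r_t-c_t\le d_tF'(s_t)\le e^{1/4}d_tF'(x_{t-1})\le\frac\eta{2N}F[x_{t-1},x_t].$$

For $t\ge\tau$, define the surplus $\sigma_t=n_t(r_t-c)$ and put $v_t=\sigma_t/F'(y)$. Then $\sigma_{t+1}=\sigma_t-(c_t-c)$, where $\sigma_{T+1}$ denotes the unspent budget. The stopping test and convexity give $0\le v_\tau\le\eta/2$. Each bid in line 2 costs at most $c\le r_t$ and raises $v_t$ by at most $m\beta$. So $0\le v_{\tau+m}\le\eta$.

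In line 3, Lemma 3.5 gives $c\le c_t\le c+\sigma_t$, and thus $0\le\sigma_{t+1}\le\sigma_t$. This proves feasibility. Since $F'(y)\le c\le r_t$, it also gives $c_t\le(1+\eta)r_t$. Both $c_t$ and $r_t$ lie in $[c,c+\sigma_t]$, so by convexity $x_t$ and $s_t$ lie in $[y,y+v_t]$. Hence $|d_t|\le v_t$.

Now $\sigma_{t+1}=U(x_t)-F(x_t)$. By Lemma 3.4, the divided difference of $F$ at the $m$ nodes is at most $F[y-\beta,y]\le F'(y)$. While $v_t>\epsilon\ge m\beta$, inequality (3) therefore gives
$$v_{t+1}\le e^{v_t}v_t(v_t+m\beta)^{m-1}\le(2v_t)^m,$$
and so $4v_{t+1}\le(4v_t)^m$. Since $4v_{\tau+m}\le1/2$ and $v_t$ is nonincreasing from then on,
$$v_{\tau+m+i}\le\max\{\epsilon,\,2^{-m^i}\}.$$
The right side equals $\epsilon$ once $i\ge\log_m\log_2(1/\epsilon)$. ∎

### A.3 Proof of Theorem 4.2

Let $x_0=-1$, $\ell=t+1\le N$, $z=e^{x/\ell}$ and $z_j=e^{x_j/\ell}$. An adversary maintains a polynomial $G(z)=\sum_{i=1}^\ell a_iz^i$ that is consistent with its past answers and has all $a_i\in[\frac1{2\ell},\frac3{2\ell}]$.

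It starts with $a_i=1/\ell$, so $c_0=\Phi_\ell(-1)\le1-1/e$. By Jensen's inequality, every such polynomial is at least $e/2>1$ at $x=2$. So the final cost function has $0<D<3$.

The adversary must prevent any combination of known costs from spending the budget too accurately. Put $z_{-1}=c_{-1}=0$ and
$$\mu_u=\min\Big\{1,\ \min_\omega\Big|N-\sum_{j=-1}^u\omega_jc_j\Big|\Big\},$$
where $\omega$ ranges over nonnegative integer vectors with sum $N$. Then $\mu_0\ge\min\{1,N/e\}\ge1/N$. We show that for $1\le u\le t$ the adversary can ensure
$$\mu_u\ge(\mu_{u-1}/N^9)^{u+1}.\tag{11}$$

The rule is feasible on the current $G$, so $G(z_j)\le N$ for all $j\le u$. On the interval $\{z\ge0:G(z)\le N\}$ we have $z\le2N$ and $G'(z)\le N^2$. Indeed, $G'\le3\ell/2$ for $z\le1$, while $G\ge z/2$ and $G'\le\ell G$ for $z\ge1$.

*Case 1: $|G(z_u)-c_j|\le\mu_{u-1}/(2N)$ for some $-1\le j<u$.* Keep $G$ and answer $c_u=G(z_u)$. Moving the weight $\omega_u$ to index $j$ changes any sum by at most $\mu_{u-1}/2$. So $\mu_u\ge\mu_{u-1}/2$, which implies (11).

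*Case 2: otherwise.* Then $|z_u-z_j|\ge\mu_{u-1}/N^4$ for all $-1\le j<u$. Add to $G$ the polynomial
$$\lambda\prod_{j=-1}^{u-1}(z-z_j),\qquad|\lambda|\le N^{-3(u+1)}.$$
It has degree at most $\ell$, has no constant term, and preserves all past answers. Each coefficient changes by at most $|\lambda|(3N)^u\le N^{-3}\le1/(2\ell^2)$. The coefficients therefore stay in range over all $t$ steps.

As $\lambda$ varies, $c_u$ covers an interval of length at least $2(\mu_{u-1}/N^7)^{u+1}$. Vectors with $\omega_u=0$ already satisfy the bound in (11). There are fewer than $N^{2(u+1)}$ other vectors. Each violates the bound only for $c_u$ in an interval of length at most $2(\mu_{u-1}/N^9)^{u+1}$. So some $\lambda$ achieves (11).

To finish, put $\alpha_u=\log_N(1/\mu_u)/(u+1)!$. Then $\alpha_0\le1$ and $\alpha_u\le\alpha_{u-1}+9/u!$, so $\alpha_t<17$. Moreover,
$$n_t|r_t-c_t|=\Big|N-\sum_{j<t}c_j-n_tc_t\Big|\ge\mu_t.$$
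Between $x_t$ and $s_t$, the final cost function $F(x)=G(e^{x/\ell})$ satisfies $F'\le F\le N$. Hence $|d_t|\ge\mu_t/N^2\ge N^{-18(t+1)!}$. ∎
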